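# The complexity of cautious ranking in the imprecise Plackett–Luce model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Bayesian analysis of the Plackett–Luce model lets the Gamma prior shape of each of $p$ strengths vary in an interval, and ranks one item above another when all these priors agree. We ask whether this cautious ranking can be computed. For every fixed interval with distinct positive rational endpoints, deciding a single comparison is coNP-hard, already for pairwise data and unit rates. This holds for posterior means, for posterior probabilities and, when the shapes exceed one, for maximum a posteriori (MAP) estimates. It is even NP-hard to tell a comparison that is reversed within the intervals from one that survives all shapes up to $p^{1-\varepsilon}$, and this exponent is optimal. On the other hand, if the upper bounds on the shapes are replaced by one bound on their sum, then $p$ explicit priors give the exact cautious ranking for any data. For MAP estimates, we can then also test partial rankings and list the possible rankings efficiently, up to a tolerance on the set of priors.

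**Keywords:** preference learning, Plackett–Luce model, imprecise probability, computational complexity.

## 1 Introduction

The Plackett–Luce (PL) model [12, 14] extends the Bradley–Terry model [4] from games between two items to rankings of many. Its strength parameters are commonly fitted by the algorithm of Hunter [10] or, under Gamma priors, by the EM algorithm of Caron and Doucet [5]. Both methods order all the items, however scarce the data.

Several cautious alternatives return a partial order instead. Cheng *et al.* [6] threshold pairwise probabilities, and Adam *et al.* [1] use cuts of the likelihood. Basu, Destercke and Quost [2] give each prior shape its own interval, so that the shapes range over a box. They declare one item better than another if its MAP strength is larger throughout the box, and call the fraction of comparable pairs the *completeness*. They bound every strength by two EM runs. These bounds do not settle the comparisons, because all strengths depend on the same shapes. To our knowledge, the cost of settling them has not been studied.

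Related questions arise for leaderboards. Huang *et al.* [9] and Oyarhoseini *et al.* [13] search for changes to the data that reverse a Bradley–Terry ranking. They use local approximations, which can find a reversal but cannot exclude one. Gordienko *et al.* [8] prove that rigging a benchmark is NP-hard under the Borda count. The closest result we know is due to Thürauf [16]: maximising a potential difference in a gas network with bounded injections is NP-hard. Log-strengths behave like potentials and shapes like injections, but his reduction, from Partition, concerns a different flow law and does not cover our model.

In this paper, we show that the answer depends on the geometry of the set of priors. Throughout, statements on MAP estimates assume shapes larger than one.

- Over a **simplex**, $p$ priors decide all pairwise comparisons, for MAP estimates and for the full posterior (Theorem 1). A modified EM algorithm characterises the partial rankings that MAP estimates can follow (Theorem 2).
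- Over a **box**, one comparison is coNP-hard, with a gap of optimal exponent (Theorem 3). It is also NP-hard to distinguish a MAP completeness near $0$ from one of at least nearly $1/2$ (Theorem 4). Both results hold for pairwise data, unit rates and one fixed interval for all items.

We borrow three general ideas: the FKG inequality [7, 11], least elements of monotone systems [15], and the encoding of satisfiability as an inequality between monotone formulas (see [3]).

Section 2 sets up the model. Sections 3 and 4 treat simplices and boxes, Section 5 works out two examples, and Section 6 concludes.

## 2 The imprecise PL model

### 2.1 Likelihood and priors

There are $p$ items with strengths $\lambda_k>0$. We write $\lambda(S)=\sum_{k\in S}\lambda_k$ and $|a|=\sum_k a_k$, denote the unit vectors by $e_k$, and compare vectors coordinatewise.

A complete, partial or top-$k$ ranking is a sequence of choices, each selecting a winner from a set of items. Let $\mathcal D$ be the multiset of all these sets, $W$ their number, and $w_k$ the number of choices won by $k$. The likelihood is

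$$P(X\mid\lambda)=\prod_{k}\lambda_k^{w_k}\prod_{S\in\mathcal D}\lambda(S)^{-1}. \tag{1}$$

In complexity statements, the observations are listed one by one.

As in [2, 5], the strengths have independent Gamma priors with shapes $a_k>0$ and fixed rates $b_k>0$. With $\theta=\log\lambda$ and exponents $\alpha>0$, put

$$\Phi_\alpha(\theta)=\sum_k(\alpha_k\theta_k-b_k\lambda_k)+\log P(X\mid\lambda). \tag{2}$$

This function is strictly concave and tends to $-\infty$ at infinity. The posterior density of $\theta$ is proportional to $e^{\Phi_a}$, and we write $P_a$ and $E_a$ for posterior probabilities and means. For $a>\mathbf 1$, the MAP estimate $\hat\lambda(a)$ corresponds to the maximiser of $\Phi_{a-\mathbf 1}$.

Let $D_k(\lambda)=\sum_{S\in\mathcal D:\,k\in S}1/\lambda(S)$. Since $\sum_k\lambda_kD_k=W$, the derivatives $g_k=\partial\Phi_\alpha/\partial\theta_k$ satisfy

$$g_k=\alpha_k+w_k-\lambda_k\big(b_k+D_k(\lambda)\big),\qquad \sum_k g_k=|\alpha|-\sum_k b_k\lambda_k. \tag{3}$$

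Hence $\hat\lambda(a)$ is the unique positive fixed point of the EM map

$$T^a_k(\lambda)=\frac{a_k+w_k-1}{b_k+D_k(\lambda)}. \tag{4}$$

This map is nondecreasing in $a$ and in $\lambda$, and $T^a(c\lambda)<c\,T^a(\lambda)$ for $c>1$. Finally, $e^{\Phi_{a+e_j}}=\lambda_je^{\Phi_a}$ gives

$$E_a[\lambda_i]\,/\,E_a[\lambda_j]=E_{a+e_j}[\lambda_i/\lambda_j]. \tag{5}$$

### 2.2 Cautious rankings

Given a compact set of shapes, we say that $i$ *dominates* $j$ if every $a$ in the set satisfies one of the following, according to the chosen criterion:

- **MAP:** $\hat\lambda_i(a)>\hat\lambda_j(a)$;
- **mean:** $E_a[\lambda_i]>E_a[\lambda_j]$;
- **probability:** $P_a(\lambda_i>\lambda_j)>\tau$, for a fixed level $\tau\in[1/2,1)$.

The first criterion is Eq. (17) of [2]. The completeness is the fraction of unordered pairs in which one item dominates the other under this criterion.

Besides the box $[\underline a,\overline a]^p$ with scalar endpoints, we consider the simplex

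$$\Delta(\underline a,s)=\{\underline a+d:\ d\ge0,\ |d|\le s\},$$

where $\underline a$ is a vector. For equal rates, the normalised strengths have a Dirichlet prior. The face $|d|=s$ is then Walley's imprecise Dirichlet model [17], shifted by $\underline a$.

## 3 Inference over a simplex

### 3.1 Pairwise comparisons

Let $a^{[j]}=\underline a+se_j$. We show that this prior favours $j$ against all its opponents at once.

**Theorem 1 (Extreme priors).** *Fix any data, any rates, an item $j$ and $a\in\Delta(\underline a,s)$.*

1. *If $\underline a>\mathbf 1$, then $\hat\lambda_i(a^{[j]})/\hat\lambda_j(a^{[j]})\le\hat\lambda_i(a)/\hat\lambda_j(a)$ for all $i$.*
2. *If $\underline a>0$, then $E_{a^{[j]}}[h]\le E_a[h]$ for every nonnegative, measurable, nondecreasing function $h$ of the ratios $(\lambda_k/\lambda_j)_{k\ne j}$. Moreover, $a^{[j]}$ minimises $E_a[\lambda_i]/E_a[\lambda_j]$ for all $i$.*

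*Under each criterion, $i$ therefore dominates $j$ if and only if the defining inequality holds at $a^{[j]}$.*

*Proof.* **Part 1.** Let $\lambda=\hat\lambda(a)$, $\mu=\hat\lambda(a^{[j]})$ and $c=\max_k\mu_k/\lambda_k$. By Eq. (3), $\sum_k b_k\mu_k\ge\sum_k b_k\lambda_k$, so $c\le1$ implies $\mu=\lambda$. If $c>1$, then for $k\ne j$ we have $a^{[j]}_k\le a_k$, and so

$$\mu_k=T_k^{a^{[j]}}(\mu)\le T_k^{a}(c\lambda)<c\lambda_k .$$

The maximum $c$ is thus attained at $j$, which proves the claim.

**Part 2.** Put $x_k=\theta_k-\theta_j$ and $\beta(x)=\sum_k b_ke^{x_k}$. Integrating out $\theta_j$ shows that $(x_k)_{k\neq j}$ has posterior density

$$q_a(x)\propto\exp\Big(\sum_{k\ne j}(a_k+w_k)x_k\Big)\,\beta(x)^{-|a|}\prod_{S\in\mathcal D}\Big(\sum_{k\in S}e^{x_k}\Big)^{-1}.$$

All mixed second derivatives of $\log q_a$ are nonnegative. For such a density, the FKG inequality [7, 11] states that $E[h\varphi]\le E[h]E[\varphi]$ whenever $h$ is bounded and nondecreasing and $\varphi$ is integrable and nonincreasing. With $a=\underline a+d$, the ratio

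$$\varphi=\frac{q_{a^{[j]}}}{q_a}\propto\exp\Big(-\sum_{k\ne j}d_kx_k\Big)\,\beta(x)^{-(s-|d|)}$$

is nonincreasing and has mean one under $q_a$. This proves the inequality for bounded $h$, and monotone convergence extends it. For the means, use Eq. (5) and apply the inequality to $h=\lambda_i/\lambda_j$ on $\Delta(\underline a+e_j,s)$. ∎

Part 2 also gives the exact bounds on the predictive probabilities $E_a[\lambda_i/(\lambda_i+\lambda_j)]$, and the best-case posterior distribution of the rank of $j$.

### 3.2 Sets of rankings

A *partial ranking* is a reflexive and transitive relation $Q$ on the items. A vector $\lambda$ *respects* $Q$ if $\lambda_k\ge\lambda_l$ for all $(k,l)\in Q$, so ties are allowed. We call $Q$ *attainable* in a set of shapes if $\hat\lambda(a)$ respects $Q$ for some $a$ in the set. Let $\Delta_\eta=\Delta(\underline a-\eta\mathbf 1,\,s+p\eta)$ be the simplex with lower bounds relaxed by $\eta$ and the same bound on $|a|$.

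**Theorem 2 (Attainable rankings).** *Let $\underline a>\mathbf 1$ and $T=T^{\underline a}$.*

1. *Started at $\hat\lambda(\underline a)$, the iteration*
$$\lambda_k^{(t)}=\max_{l:\,(k,l)\in Q}T_l\big(\lambda^{(t-1)}\big)$$
*increases to a limit $\lambda^Q$. The ranking $Q$ is attainable in $\Delta(\underline a,s)$ if and only if $p+\sum_k b_k\lambda^Q_k\le|\underline a|+s$.*
2. *For rational inputs and $0<\eta<\min_k\underline a_k-1$, an algorithm either certifies that $Q$ is not attainable in $\Delta(\underline a,s)$ or returns a prior in $\Delta_\eta$ that attains it. Its running time is polynomial in the input length, $\max_k\underline a_k$ and $1/\eta$.*

*Proof.* **Part 1.** For $\lambda>0$, define $a_k(\lambda)=1-w_k+\lambda_k(b_k+D_k(\lambda))$. If $a(\lambda)>\mathbf 1$, it is the unique shape whose MAP estimate is $\lambda$. Moreover,

$$a(\lambda)\ge\underline a\iff\lambda\ge T(\lambda),\qquad |a(\lambda)|=p+\sum_k b_k\lambda_k. \tag{6}$$

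Let $\mathcal F$ be the set of $\mu>0$ that respect $Q$ and satisfy $\mu\ge T(\mu)$. By Eq. (6), it suffices to show that $\lambda^Q$ is the least element of $\mathcal F$.

The set $\mathcal F$ contains $\Lambda\mathbf 1$, where $\Lambda=\max_k(\underline a_k+w_k-1)/b_k$. Every $\mu\in\mathcal F$ is at least $\lambda^{(0)}=\hat\lambda(\underline a)$. Indeed, if $c=\max_k\lambda_k^{(0)}/\mu_k>1$, then $\lambda^{(0)}\le T(c\mu)<c\mu$, a contradiction.

Let $U$ be the iterated map. It is continuous and nondecreasing, $U\ge T$, and $U(\mu)\le\mu$ on $\mathcal F$. The iterates therefore increase and stay below every element of $\mathcal F$. Their limit is a fixed point of $U$. All values of $U$ respect $Q$ by transitivity, so the limit belongs to $\mathcal F$.

**Part 2.** We first bound $\mu=\lambda^Q$ from below. Sort its entries as $\mu_{(1)}\le\dots\le\mu_{(p)}$, and sum the inequalities $\underline a_k+w_k-1\le\mu_k(b_k+D_k(\mu))$ over a set $J$ of $t$ weakest items. A choice set inside $J$ contributes $1$ to the right side, and also contributes $1$ to $\sum_{k\in J}w_k$. Any other choice set contributes at most $p\mu_{(t)}/\mu_{(t+1)}$ to the right side. Hence

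$$\min_k\underline a_k-1\le p\,b_{\max}\,\mu_{(t)}+pW\mu_{(t)}/\mu_{(t+1)},$$

where the last term is absent for $t=p$. Downward induction gives $\mu_{(1)}\ge\kappa^p$, with

$$\kappa=\min\Big\{1,\ \frac{\min_k\underline a_k-1}{p(b_{\max}+W)}\Big\}.$$

Let $\zeta=\eta/\max_k(\underline a_k+w_k)$, and start from $\lambda=\kappa^p\mathbf 1$. Multiply $\lambda_k$ by $1+\zeta$ whenever $T_k(\lambda)\ge(1+\zeta)\lambda_k$, or $\lambda_k<\lambda_l$ for some $(k,l)\in Q$.

Both steps preserve $\lambda\le\lambda^Q$: the first by monotonicity of $T$, and the second because all coordinates lie on one geometric grid. The procedure thus stops after $O(p\zeta^{-1}\log(\Lambda/\kappa^p))$ steps, on rationals of polynomial length.

At the end, $\lambda$ respects $Q$, and $T(\lambda)<(1+\zeta)\lambda$ gives $a(\lambda)\ge\underline a-\eta\mathbf 1$. If $|a(\lambda)|\le|\underline a|+s$, we return $a(\lambda)$. Otherwise $|a(\lambda^Q)|\ge|a(\lambda)|>|\underline a|+s$, and $Q$ is not attainable. ∎

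**Corollary 1 (Listing rankings).** *Under the assumptions of Part 2, one can list a set of complete rankings that contains all those attainable in $\Delta(\underline a,s)$ and only ones attainable in $\Delta_\eta$. The delay between outputs is polynomial in the same quantities.*

*Proof.* Put $\eta'=\eta/(p+1)$ and search the top-$t$ lists depth first. Test a list of length $t$ on $\Delta_{t\eta'}$ with tolerance $\eta'$. No attainable list is rejected. An accepted list with $t<p$ has a witness in $\Delta_{(t+1)\eta'}$, so one of its extensions is accepted too. The search therefore has no dead ends. ∎

## 4 Inference over a box

From now on, $b_k=1$ and every observation is a game between two items. Eq. (3) becomes

$$g_k=\alpha_k-\lambda_k+\sum_{k\text{ beats }l}\frac{\lambda_l}{\lambda_k+\lambda_l}-\sum_{l\text{ beats }k}\frac{\lambda_k}{\lambda_k+\lambda_l},$$

with one term per game. In $g_B=\sum_{k\in B}g_k$, the games played within $B$ cancel.

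### 4.1 Items that compute maxima and minima

The following lemma lets us treat the mode and the posterior together.

**Lemma 1.** *Let $\gamma>0$, and let $\chi(\lambda)>0$ be a continuous function that is multiplied by $t$ when all strengths in a set $B$ are multiplied by $t$.*

*If $g_B\le-\gamma$ wherever $\chi\ge1$, then $\chi\le2$ holds at the maximiser of $\Phi_\alpha$, and with probability at least $1-2^{-\gamma}$ under the density proportional to $e^{\Phi_\alpha}$. If $g_B\ge\gamma$ wherever $\chi\le1$, the same is true of $\chi\ge1/2$.*

*Proof.* At the maximiser, $g_B=0$. On $\{\chi>2\}$, halving the strengths in $B$ is a translation of $\theta$ that increases $\Phi_\alpha$ by at least $\gamma\log2$. This set thus has probability at most $2^{-\gamma}$. The second case is symmetric. ∎

Let $m$ and $R$ be positive integers, and assume $\alpha\in(0,R]^p$. We call a bound *forced* if it follows from applications of Lemma 1 with $\gamma\ge R$.

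An item $z$ is a *max-gate* with ratio $K\ge3m$ and weight $n$ if it has between $1$ and $m$ other items as inputs, beats each of them $Kn$ times, and loses to each $n$ times. Exchanging wins and losses defines a *min-gate*. Let $\lambda^+$ and $\lambda^-$ be the largest and smallest input strengths, and let $G_z$ be the contribution of these games to $g_z$.

For a max-gate, $G_z=n\sum_l\psi(\lambda_z/\lambda_l)$, where $\psi(t)=(K-t)/(1+t)$. The function $\psi$ is decreasing and exceeds $-1$. Also $\psi(3K)\le-1/2$ and $\psi(K/(3m))\ge(3m-1)/2\ge m$. Hence

$$G_z\ge-mn,\qquad G_z\le-\tfrac n2\ \text{ if }\lambda_z\ge3K\lambda^+,\qquad G_z\ge\tfrac n2\ \text{ if }\lambda_z\le\tfrac{K\lambda^+}{3m}. \tag{7}$$

For a min-gate, $G_z=-n\sum_l\psi(\lambda_l/\lambda_z)$, and so

$$G_z\le mn,\qquad G_z\ge\tfrac n2\ \text{ if }\lambda_z\le\tfrac{\lambda^-}{3K},\qquad G_z\le-\tfrac n2\ \text{ if }\lambda_z\ge\tfrac{3m\lambda^-}{K}. \tag{8}$$

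**Lemma 2.** *If $z$ plays at most $n/8-R$ other games, the following bounds are forced:*

$$\text{max-gate:}\quad\min\Big\{\frac{K\lambda^+}{6m},\frac n{16}\Big\}\le\lambda_z\le6K\lambda^+,$$

$$\text{min-gate:}\quad\min\Big\{\frac{\lambda^-}{6K},\frac n{16}\Big\}\le\lambda_z\le\frac{6m\lambda^-}{K}.$$

*Proof.* We have $|g_z-G_z+\lambda_z|\le n/8$. Thus $g_z\le-n/4$ if $G_z\le-n/2$, and $g_z\ge n/4$ if both $G_z\ge n/2$ and $\lambda_z\le n/8$. Apply Eqs. (7) and (8) and Lemma 1, with $B=\{z\}$. ∎

### 4.2 Hardness of dominance

Fix $\varepsilon\in(0,1/2)$. We say that $i$ *clearly beats* $j$ under $a$ if, according to the criterion,

$$\hat\lambda_i(a)\ge2\hat\lambda_j(a),\qquad E_a[\lambda_i]\ge2E_a[\lambda_j],\qquad\text{or}\qquad P_a(\lambda_i\ge2\lambda_j)\ge1-\varepsilon.$$

**Theorem 3 (Hardness of dominance).** *Fix rationals $0<\underline a<\overline a$ and one of the three criteria, with $\underline a>1$ for the MAP criterion. Given games among $p$ items, with $p^{1-\varepsilon}\ge\overline a$, and two items $i,j$, it is NP-hard to distinguish between:*

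- *(a) $j$ clearly beats $i$ under some $a\in\{\underline a,\overline a\}^p$;*
- *(b) $i$ clearly beats $j$ under every $a\in[\underline a,p^{1-\varepsilon}]^p$.*

*In particular, deciding dominance over $[\underline a,\overline a]^p$ is coNP-hard.*

The exponent is optimal. If $p^{1-\varepsilon}$ is replaced by $p\overline a$, the single prior $\underline a\mathbf 1+p(\overline a-\underline a)e_j$ separates the two cases. This follows from Theorem 1, since the box lies in $\Delta(\underline a\mathbf 1,p(\overline a-\underline a))$.

*Proof.* We reduce from 3-SAT. Let $(u,v)=(\underline a-1,\overline a-1)$ for the MAP criterion, and $(u,v)=(\underline a,\overline a)$ otherwise. Take a formula with $m$ variables and between $1$ and $m$ nonempty clauses. By adding unused variables, we may assume that $m$ is as large as we need.

Choose an integer $r\geq1$ with $(r+13)(1-\varepsilon)<r$, and put $R=m^r$ and $N=m^{11}R$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $u$ and $v$.

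**The data.** Each of the $2m$ literals $x$ has a *hub*, also called $x$, and $N$ *leaves*. Together they form the cluster $B_x$. Each leaf loses $N$ games to its hub. Each hub loses $\lfloor(u+v)N/2\rfloor$ games to an item $o$, which loses $p^8$ games to an item $o'$. The remaining items are gates:

| Item | Type | Inputs | Ratio | Weight |
|---|---|---|---|---|
| one per clause | max | hubs of its literals | $3m$ | $m^8R$ |
| one per variable | min | its two hubs | $3m$ | $m^8R$ |
| $j$ | min | clause items | $m^3$ | $mR$ |
| $i$ | max | variable items | $m^3$ | $m^4R$ |

We have $2mN\le p\le3mN\le m^{r+13}$. The data thus have polynomial size, and $\overline a+1\le p^{1-\varepsilon}\le R-1$. Each hub plays at most $(m+1)(3m+1)m^8R\le4N/m$ games against gates.

Let $\lambda_{\rm cl}$ be the smallest strength of a clause item and $\lambda_{\rm var}$ the largest strength of a variable item. Put

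$$f=\min_{\text{clauses }C}\ \max_{x\in C}\lambda_x,\qquad f'=\max_x\ \min\{\lambda_x,\lambda_{\bar x}\}.$$

Every gate satisfies the hypothesis of Lemma 2. For all $\alpha\in(0,R]^p$, this forces

$$\min\{f,m^8R\}\lesssim\lambda_{\rm cl}\lesssim mf,\qquad\min\{f'/m,m^8R\}\lesssim\lambda_{\rm var}\lesssim f', \tag{9}$$

and then

$$\min\{f/m^3,mR\}\lesssim\lambda_j\lesssim f/m,\qquad\min\{mf',m^4R\}\lesssim\lambda_i\lesssim m^3f'. \tag{10}$$

**Unsatisfiable formulas.** In this case $f\le f'$ for every $\lambda$. Otherwise the literals with $\lambda_x\ge f$ would meet every clause and contain no complementary pair.

Item $j$ wins at most $m^2R$ games, so $g_j\le R+m^2R-\lambda_j$, which forces $\lambda_j\le6m^2R$. Together with Eq. (10), this gives $\lambda_i\gtrsim m^2\lambda_j$ for all $\alpha\in(0,R]^p$.

**Satisfiable formulas.** Fix a satisfying assignment. Give exponent $v$ to all items in the clusters of true literals, and $u$ to those of false literals. The other exponents are arbitrary in $(0,R]$.

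We first bound $\lambda_o$. Since $\sum_kg_k\le pR-\sum_k\lambda_k$ and $R\le p/4$, the bound $\sum_k\lambda_k\le p^2$ is forced. Item $o$ wins at most $vp$ games. If $\lambda_o\ge p^{-6}\lambda_{o'}$, then $g_o\le R+vp-p^8/(p^6+1)\le-p$. This forces

$$\lambda_o\le2p^{-6}\lambda_{o'}\le2p^{-4}. \tag{11}$$

A leaf $l$ of $x$ has $g_l\le R-N/2$ when $\lambda_l\ge\lambda_x$, which forces $\lambda_l\le2\lambda_x$. For a whole cluster,

$$g_{B_x}=\alpha(B_x)-\lambda(B_x)-\frac{(u+v)N}{2}\,\frac{\lambda_x}{\lambda_x+\lambda_o}+\xi,\qquad|\xi|\le5N/m.$$

Let $\delta=(v-u)/2$.

- If $x$ is false and $\lambda_x\ge m\lambda_o$, then $g_{B_x}\le-\delta N/2$. This forces $\lambda_x\le2m\lambda_o$.
- If $x$ is true and $\lambda(B_x)\le\delta N/4$, then $g_{B_x}\ge\delta N/2$. This forces $\lambda(B_x)\ge\delta N/8$, and the bound on the leaves gives $\lambda_x\ge\delta/24$.

Every clause has a true literal and every variable has a false one, so

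$$f\gtrsim1,\qquad f'\lesssim m\lambda_o. \tag{12}$$

Eqs. (10)–(12) give $\lambda_j\gtrsim m^{-3}$ and $\lambda_i\lesssim m^4p^{-4}$. Hence $\lambda_j\gtrsim m^2\lambda_i$.

**The three criteria.** In either case we applied Lemma 1 at most $3p$ times, and $3p\,2^{-R}\le\varepsilon$ for large $m$. The stronger of $i,j$ therefore exceeds the other by a factor of at least $4$, both at the maximiser of $\Phi_\alpha$ and with probability at least $1-\varepsilon$.

For the MAP criterion take $\alpha=a-\mathbf 1$, and for probabilities take $\alpha=a$. For means, use Eq. (5) and $4(1-\varepsilon)\ge2$, with $\alpha=a+e_j$ in the unsatisfiable case and $\alpha=a+e_i$ in the satisfiable one. Satisfiable formulas thus yield (a), and unsatisfiable ones yield (b). For dominance at level $\tau$, choose $\varepsilon<1-\tau$. ∎

We can also measure how far the prior must move to upset a comparison. For a fixed rational $\underline a>1$ and $1\le q\le\infty$, let

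$$\rho_q=\inf\big\{\|d\|_q:\ d\ge0,\ \hat\lambda_j(\underline a\mathbf 1+d)\ge\hat\lambda_i(\underline a\mathbf 1+d)\big\}.$$

**Corollary 2 (Robustness radius).** *The radius $\rho_1$ is the least $s\geq0$ at which the nondecreasing function $s\mapsto(\hat\lambda_j/\hat\lambda_i)(\underline a\mathbf 1+se_j)$ is at least $1$. It determines $\rho_q$ within a factor $p^{1-1/q}$. For $0<\varepsilon<1-1/q$, approximating $\rho_q$ within a factor $p^{1-1/q-\varepsilon}$ is NP-hard.*

*Proof.* The first claim follows from Theorem 1, and the second from $\|d\|_q\le\|d\|_1\le p^{1-1/q}\|d\|_q$. For the third, apply Theorem 3 with $\varepsilon/2$ and $\overline a=\underline a+1$. Then $\rho_q\le p^{1/q}$ in case (a), and $\rho_q\ge p^{1-\varepsilon/2}-\underline a$ in case (b). ∎

### 4.3 Hardness of completeness

One hard pair has almost no effect on the completeness. We now make half of all pairs depend on it.

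**Theorem 4 (Hardness of completeness).** *Fix rationals $1<\underline a<\overline a$ and $\varepsilon\in(0,1/4)$. For pairwise data and unit rates, it is NP-hard to distinguish whether the completeness over $[\underline a,\overline a]^p$ is at most $\varepsilon$ or at least $1/2-\varepsilon$.*

*Proof.* Use the previous data with $(u,v)=(\underline a-1,\overline a-1)$, $R=m$ and $N=m^{12}$. The weights of $i$ and $j$ are then $m^5$ and $m^2$.

Let $M$ be the least integer above $N^2$ for which $uM$ and $vM$ are integers. Add $M$ *followers* of $i$ and $M$ followers of $j$. Let $p=(2+o(1))M$ now denote the new number of items, including in the $p^8$ games lost by $o$. Add the following games:

- each follower of $i$ beats $i$ exactly $Np^2$ times and loses to it $p^2$ times;
- each follower of $j$ beats $j$ exactly $p^2$ times and loses to it $p^2$ times;
- $i$ loses $uM$ games to $o$, and $j$ loses $vM$ games to $o$.

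We work at the maximiser of $\Phi_\alpha$, with $\alpha\in[u,v]^p$. The proofs of Eqs. (9), (11) and (12) are unchanged, and Eq. (11) holds for all such $\alpha$. In particular, $M\lambda_o\lesssim M^{-3}$.

By Eq. (3), every item has $|\alpha_z-\lambda_z|\le vp\le p^2/2$. For a follower $z$ of $i$, the equation $g_z=0$ then gives $|N\lambda_i-\lambda_z|\le(\lambda_i+\lambda_z)/2$. So $\lambda_z$ is within a factor $3$ of $N\lambda_i$. Likewise, the followers of $j$ are within a factor $3$ of $\lambda_j$.

Let $I$ consist of $i$ and its followers, and define $J$ likewise. Up to constant factors, $\lambda(I)$ equals $MN\lambda_i$ and $\lambda(J)$ equals $M\lambda_j$. The equations $g_I=g_J=0$ read

$$\lambda(I)=\alpha(I)-uM+\frac{uM\lambda_o}{\lambda_i+\lambda_o}+G_i, \tag{13}$$

$$\lambda(J)=\alpha(J)-vM+\frac{vM\lambda_o}{\lambda_j+\lambda_o}+G_j, \tag{14}$$

where $G_i\ge-m^6$ and $G_j\le m^3$.

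**Unsatisfiable formulas.** If $\lambda_j>vM\lambda_o$, Eq. (14) gives $0<\lambda(J)\le v+1+G_j$. Then $\lambda_j\lesssim m^3/M$. Also $G_j>-m^2/2$, so Eqs. (8) and (9) give $\lambda_j\lesssim f/m$. In all cases,

$$\lambda_j\lesssim\max\big\{M\lambda_o,\ \min\{f/m,\ m^3/M\}\big\}. \tag{15}$$

For $I$, we use $\alpha(I)\ge uM$ and distinguish two cases.

- If $\lambda(I)\ge m^5/2$, then $N\lambda_i\gtrsim m^5/M$.
- Otherwise, Eq. (13) gives $G_i<m^5/2$ and $uM\lambda_o/(\lambda_i+\lambda_o)\le2m^6$. By Eqs. (7) and (9), the first inequality implies $\lambda_i\gtrsim\min\{mf',m^{11}\}$. The second implies $\lambda_i\gtrsim M\lambda_o/m^6$.

As $f\le f'$, comparison with Eq. (15) gives $N\lambda_i\gtrsim m^2\lambda_j$ in both cases. Every follower of $i$ thus dominates every follower of $j$. The completeness is at least $M^2/\binom p2=1/2-o(1)$.

**Satisfiable formulas.** Give the clusters their exponents from a satisfying assignment.

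First put exponent $u$ on $I$ and $v$ on $J$. By Eq. (13), either $\lambda_i\le uM\lambda_o$ or $G_i\ge-u-1$. In the latter case, Eqs. (7), (9) and (12) give $\lambda_i\lesssim m^4\lambda_o$. Either way, $N\lambda_i\lesssim M^{-2}$. By Eq. (14), either $\lambda(J)\ge m^2/2$ or $G_j<m^2/2$. In the latter case, Eqs. (8), (9) and (12) give $\lambda_j\gtrsim m^{-3}$. Either way, $\lambda_j\gtrsim1/M$. The followers of $j$ are therefore stronger than those of $i$.

Now put $v$ on $I$ and $u$ on $J$. Eq. (13) gives $\lambda(I)\ge(v-u)M-m^6$, so $N\lambda_i\gtrsim1$. Eq. (14) and $\lambda(J)>0$ give $\lambda_j\lesssim\lambda_o$. The order of the two groups is reversed.

Finally, two followers of the same item tie under a constant shape, by symmetry. No two followers are therefore comparable. Only $o(p)$ items are not followers, so the completeness is $o(1)$. ∎

## 5 Illustration

Both examples use unit rates and can be checked by hand.

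**A box.** Suppose that A beats B nine times and C beats D once, with shapes in $[3,4]$. If $k$ beats $l$ exactly $n$ times and neither plays anyone else, Eq. (3) gives

$$\hat\lambda_k=\frac{(\alpha_k+\alpha_l)(\alpha_k+n)}{\alpha_k+\alpha_l+n},\qquad\alpha=a-\mathbf 1.$$

So $\hat\lambda_A$ ranges over $[44/13,\,24/5]$ and $\hat\lambda_C$ over $[12/5,\,24/7]$. Both endpoints favour A. Starting from the lowest shapes, raising $a_C$ alone also leaves A ahead, since $10/3<44/13$. However, raising both $a_C$ and $a_D$ reverses the order, since $24/7>44/13$. Over a box, neither the endpoints nor the analogue of $a^{[j]}$ decides dominance.

**A simplex.** Three items enter six races, of which only the winners are recorded, with $w=(4,2,0)$. Then $\hat\lambda_k\propto a_k+w_k-1$. Take $\underline a=(2,2,2)$ and $s=5$. Each item comes first under its own prior $a^{[j]}$, so no pair is comparable. Yet placing item 1 last requires $d\ge(0,2,4)$, and hence $s\ge6$. The attainable rankings of Theorem 2 can thus be more informative than the dominance order.

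## 6 Conclusion

We have shown that the cautious ranking over independent intervals of shapes is hard to compute, and that its completeness is hard to approximate. Bounding the sum of the shapes instead reduces all pairwise comparisons to $p$ ordinary Bayesian fits. Enclosing a box in such a simplex gives a conservative answer. In the worst case, unless P = NP, no polynomial-time method improves the resulting widening by a power of $p$.

Our hard instances consist of repeated games, with shapes that vary independently. They do not cover data made only of complete rankings, nor the single common shape used in the experiments of [2]. We also do not know whether the dependence on $1/\eta$ in Theorem 2 can be made polylogarithmic.
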